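# A short proof that recurrent neural networks simulate versatile shifts in real time

Claude

*Autonomous unpublished manuscript*

## Abstract

Carmantini, beim Graben, Desroches and Rodrigues showed that a three-layer recurrent network of Heaviside and ramp units can simulate versatile shifts, and through them deterministic automata up to Turing machines, in real time. Their construction passes through a nonlinear dynamical automaton, a map that is affine in each coordinate separately on every cell of an $m\times n$ grid. We give a simpler proof, in which the network selects a strip of the grid instead of a cell. The argument consists of three elementary identities and needs no estimate of an inhibition strength. It also lowers the number of units from $2mn+m+n+3$ to $3(m+n)-1$. As in the original, arithmetic is exact and a step is one pass through the layers. For shifts, $m$ and $n$ count windows long enough to keep the moving dot inside the rewritten word, and sequences must not end in an infinite run of the top digit of the code. Longer windows and a larger base always meet these two conditions. We illustrate the result with a gait controller and with universal Turing machines.

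## 1. Introduction

The programming of neural networks to carry out symbolic computations began with McCulloch and Pitts (1943). Siegelmann and Sontag (1995) reached the power of Turing machines by storing stacks in the digits of rational activations. In dynamical systems theory, Moore (1990, 1991) represented Turing machines as generalized shifts and as piecewise affine maps of the plane (see also Koiran et al., 1994).

Carmantini et al. (2015, 2017) joined these two lines of work. They introduced the versatile shift (VS), encoded it as a nonlinear dynamical automaton (NDA), and realized any NDA by a recurrent network. That network stores the data in a machine configuration layer (MCL), locates them with a branch selection layer (BSL), and updates them in a linear transformation layer (LTL). Their main result is that one pass through these layers performs exactly one symbolic step, using $2mn+m+n+3$ units for an $m\times n$ grid.

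Uria-Albizuri et al. (2023) use this construction as it stands. Other simulations address Turing or stack machines, with different aims: few neurons (Chung and Siegelmann, 2021), constant width at a depth that grows with the machine (Bournez et al., 2026), or executable code (Bates, 2026). For general NDA we know of no simpler proof than the original one.

The original proof gives every cell its own pair of units. Each pair evaluates its affine branch everywhere, including far from its cell, where the value can be large. The proof must therefore detect the cell by combining two interval tests, and find an inhibition strong enough to silence all other pairs.

Our starting point is that neither task is necessary. On a horizontal strip of the grid, the new value of $x$ is a function of $x$ alone, and it already lies in $[0,1]$. One unit can compute this function for the whole strip, and subtracting $1$ switches that unit off. Vertical strips do the same for $y$. On the symbolic side, we absorb the motion of the dot into the rewriting rule, so that a single formula replaces the separate analysis of pops, pushes, substitutions and shifts.

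The ingredients are known. Digit coding and the gating of a number in $[0,1]$ by a bit appear in Siegelmann and Sontag (1995), and the affine form of shifts in Moore (1991). Steps and ramps form the truncated power basis of spline theory (de Boor, 1978). Hu et al. (2026) use them as a first layer, followed by separate units for each cell of a mesh. Saving units by storing a table in the weights is familiar from Horne and Hush (1994), Indyk (1995) and Yun et al. (2019). Our contribution is the decomposition of an NDA into strips and the proof that results from it.

## 2. Methods

We first write shifts and automata as prefix replacements, then encode prefix replacements as NDA, and finally map NDA to networks. No earlier result is assumed.

### 2.1. Elements of Symbolic Computation

#### 2.1.1. Versatile Shifts as Prefix Replacements

Let $\mathbf A$ be a finite alphabet and $\epsilon$ the empty word. We write a dotted sequence as a pair $(\alpha,\beta)$ of one-sided infinite sequences, both read outward from the dot.

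A VS $\Omega$ has two window lengths $k,\ell\ge0$. It reads the first $k$ symbols $u$ of $\alpha$ and the first $\ell$ symbols $v$ of $\beta$. It replaces them by words $\hat u,\hat v$ of any lengths, and then moves the dot by $F$ places. The data $\hat u,\hat v,F$ depend only on $(u,v)$.

If the dot crosses only symbols of $\hat u$ or $\hat v$, we can transfer those symbols from one word to the other in advance and set $F=0$. This gives the *normal form*

$$\Omega(uw,\;vz)=(\hat u w,\;\hat v z). \tag{1}$$

Every VS has a normal form: if necessary, first lengthen both windows by $\max|F|$ and let the rule copy the added symbols.

We let $\Omega$ act on any nonempty product $L\times M$ of sets of sequences that it maps into itself. We write $m$ for the number of left windows occurring in $L$, and $n$ for the number of right windows occurring in $M$.

#### 2.1.2. Automata in Normal Form

Let $\alpha$ hold the state $q$, if there is one, followed by the stack from the top down, or by the tape to the left of the head. Let $\beta$ hold the unread input, or the tape from the head onward. Finite words are padded with blanks. With these conventions, each move of a deterministic machine is one replacement (1):

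| Machine | Move | $(u,v)$ | $(\hat u,\hat v)$ |
|---|---|---|---|
| Finite-state | read $a$, enter $q'$ | $(q,a)$ | $(q',\epsilon)$ |
| Push-down | read $a$, enter $q'$, replace top symbol $Z$ by word $W$ | $(qZ,a)$ | $(q'W,\epsilon)$ |
| | the same without reading | $(qZ,a)$ | $(q'W,a)$ |
| Top-down recognizer | match terminal $a$ | $(a,a)$ | $(\epsilon,\epsilon)$ |
| | apply the only rule $Z\to W$ for $Z$ | $(Z,a)$ | $(W,a)$ |
| Turing | read $a$, write $a'$, enter $q'$, go right | $(qb,a)$ | $(q'a'b,\epsilon)$ |
| | the same, going left | $(qb,a)$ | $(q',ba')$ |

Windows for which the machine has no move are left unchanged, so halting configurations are fixed points. The window lengths are those of Carmantini et al. (2017).

### 2.2. Nonlinear Dynamical Automata

#### 2.2.1. Definition

Let $X,Y\subseteq[0,1]$. Partition $[0,1]$ into consecutive intervals $I_1,\dots,I_m$, each meeting $X$, and into consecutive intervals $J_1,\dots,J_n$, each meeting $Y$. An NDA is a map $\Phi=(\Phi_x,\Phi_y)$ of $X\times Y$ into itself such that

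$$\Phi(x,y)=\big(\Phi_x^{i,j}(x),\;\Phi_y^{i,j}(y)\big)\qquad\text{for }x\in I_i,\ y\in J_j,$$

where the *branches* $\Phi_x^{i,j}$ and $\Phi_y^{i,j}$ are affine functions of one variable. The usual NDA on the unit square is the case $X=Y=[0,1]$.

#### 2.2.2. Gödel Encoding

Fix a base $g\ge2$ and an injection $\gamma:\mathbf A\to\{0,\dots,g-1\}$. For a finite or infinite sequence $w=w_1w_2\cdots$ put $\psi(w)=\sum_r\gamma(w_r)g^{-r}$. For a pair put $\psi(\alpha,\beta)=(\psi(\alpha),\psi(\beta))$.

Call an infinite sequence *proper* if it does not end in an infinite run of the digit $g-1$. Then $0\le\psi(w)<1$, and changing a prefix preserves properness. Blank-padded words are proper when the blank has digit $0$. All sequences are proper when the digit $g-1$ is unused.

Suppose that $\Omega$ is in normal form and that $L$ and $M$ consist of proper sequences. Splitting the series gives our first identity:

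$$\psi(uw)=\psi(u)+g^{-|u|}\psi(w). \tag{2}$$

Hence $\psi(uw)$ lies in $[\psi(u),\psi(u)+g^{-|u|})$. These intervals are disjoint for distinct words $u$ of equal length, so $\psi$ is injective on proper sequences.

List the left windows $u^1,\dots,u^m$ in order of increasing code, and cut $[0,1]$ into left-closed intervals $I_i$ at $\psi(u^2),\dots,\psi(u^m)$. For $\alpha\in L$, we then have $\psi(\alpha)\in I_i$ exactly when $\alpha$ begins with $u^i$. Define the $J_j$ from the right windows in the same way.

The cell containing $(x,y)=\psi(uw,vz)$ thus determines $(u,v)$, and hence $(\hat u,\hat v)$. Applying (2) before and after the replacement gives

$$\psi(\hat uw)=\psi(\hat u)+g^{|u|-|\hat u|}\big(x-\psi(u)\big), \tag{3}$$

and likewise for $y$. So $\Phi=\psi\circ\Omega\circ\psi^{-1}$ is an NDA on $\psi(L)\times\psi(M)$, with $m\times n$ cells and rational coefficients.

The two halves may use different codes. A leading state symbol may also have its own base $|Q|$, where $Q$ is the state set, as in the refined encoding of Carmantini et al. (2017). This only changes the factor $g^{-|u|}$ in (2) to $|Q|^{-1}g^{1-|u|}$ for words that begin with the state, and the argument is the same.

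### 2.3. From NDA to Recurrent Networks

One bias unit has constant output $1$. Every other unit applies the Heaviside function $H(t)=\mathbf 1_{t\ge0}$ or the ramp $R(t)=\max(t,0)$ to a linear combination of outputs of other units.

The MCL has two units, holding $x$ and $y$. A *step* evaluates the BSL, then the LTL, and then overwrites the MCL. We write $\zeta$ for the resulting map of $(x,y)$.

#### 2.3.1. Branch Selection Layer

Let $\xi_i=\inf I_i$. Let $b_i(x)$ be the indicator of $I_i\cup\dots\cup I_m$, and put

$$r_i(x)=(x-\xi_i)\,b_i(x)=R(x-\xi_i).$$

The functions $b_1=1$ and $r_1=x$ are supplied by the bias and the MCL. For each $i\ge2$, the BSL has a ramp unit $r_i$ and a Heaviside unit $b_i=H(x-\xi_i)$. (If $\xi_i\notin I_i$, use the unit $H(\xi_i-x)=1-b_i$ instead.) The BSL has corresponding units for $y$ and the $J_j$.

Suppose that $f$ agrees on each $I_i$ with an affine function $f_i$. Put $f_0=0$ and $d_i=f_i-f_{i-1}$, and let $d_i'$ be the slope of $d_i$. Our second identity is

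$$f(x)=\sum_{i=1}^m d_i(x)\,b_i(x)=\sum_{i=1}^m\big(d_i(\xi_i)\,b_i(x)+d_i'\,r_i(x)\big). \tag{4}$$

The first equality holds because, for $x\in I_p$, the sum telescopes to $f_p(x)$. The second follows from $d_i(x)=d_i(\xi_i)+d_i'(x-\xi_i)$. Thus every such function of $x$, and likewise of $y$, is a linear combination of units already present.

#### 2.3.2. Linear Transformation Layer

For each $j$, let $\chi_j$ be the indicator of $J_j$, and define

$$\varphi_j(x)=\Phi_x^{i,j}(x)\qquad\text{for }x\in I_i .$$

If $x\in X$, then $\varphi_j(x)=\Phi_x(x,y')$ for any $y'\in Y\cap J_j$. Therefore $0\le\varphi_j(x)\le1$, which gives our third identity:

$$t_x^j:=R\big(\varphi_j(x)+\chi_j(y)-1\big)=\chi_j(y)\,\varphi_j(x). \tag{5}$$

Indeed, the argument of $R$ equals $\varphi_j(x)\ge0$ when $y\in J_j$, and equals $\varphi_j(x)-1\le0$ otherwise. By (4), this argument is a linear combination of existing units, so $t_x^j$ is a single ramp unit.

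Exchanging the two coordinates defines $t_y^1,\dots,t_y^m$. These $n+m$ units form the LTL.

#### 2.3.3. Machine Configuration Layer

The MCL adds up the outputs of the LTL:

$$\zeta(x,y)=\Big(R\big(\textstyle\sum_j t_x^j\big),\;R\big(\sum_i t_y^i\big)\Big). \tag{6}$$

## 3. Results

**Theorem.**

1. *For every NDA $\Phi$ with $m\times n$ cells, the network of Section 2.3 has $3(m+n)-1$ units and satisfies $\zeta=\Phi$ on $X\times Y$. At states in $I_i\times J_j$, every LTL unit other than $t_x^j$ and $t_y^i$ has output $0$. Only the weights entering the LTL depend on the branches.*
2. *Let $\Omega$ be a VS in normal form, acting on an invariant product of sets of proper sequences, with $m$ left and $n$ right windows. Then $\psi$ is injective, and such a network with rational weights satisfies $\zeta^t\circ\psi=\psi\circ\Omega^t$ for all $t\ge0$.*
3. *In particular, deterministic finite-state machines, push-down automata, top-down recognizers and Turing machines are simulated with one network step per move.*

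*Proof.* At a state in $I_i\times J_j$, equation (5) gives $t_x^j=\Phi_x(x,y)\ge0$ and makes all other terms of the first sum in (6) vanish. The second sum is symmetric, so $\zeta=\Phi$. The BSL and the sums (6) depend on the grid alone. There are $2$ MCL units, $2(m-1)+2(n-1)$ BSL units, $m+n$ LTL units and one bias, for a total of $3(m+n)-1$.

For part 2, apply part 1 to the NDA of Section 2.2.2 and iterate. The weights in (4) are rational because the cuts and branches are. Part 3 follows from the table in Section 2.1.2, with a code in which the configurations are proper. ∎

The count is smaller than $2mn+m+n+3$ by $2(m-1)(n-1)+2$, which is positive for every grid.

The two conditions in part 2 are not stated by Carmantini et al. (2017), but their result also needs them.

- **Normal form.** Take empty windows, $g=|\mathbf A|$, and a dot that always moves one place to the right. There is a single cell, yet $y\mapsto gy\bmod1$ is not affine. A network of fixed size has boundedly many affine pieces along a line, so no count based on the unlengthened windows can hold for all $g$.
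- **Properness.** In base $2$, the sequences $0111\cdots$ and $1000\cdots$ have the same code. Deleting their first symbols gives the codes $1$ and $0$, so no map on codes can simulate this rule on both.

Neither condition excludes any shift or sequence, since windows can be lengthened and the base enlarged. The automata of part 3 need no lengthening.

### 3.1. Example 1: A Gait Controller

The locomotion controller of Carmantini et al. (2017) has four states. It cycles through $q_1,q_3,q_2,q_4$ on low input and through $q_1,q_2,q_3,q_4$ on high input.

Encode $q_i$ by $x=(i-1)/4$, and encode the input in base $2$, with digit $1$ for high. Let $e=H(y-\tfrac12)$, $b_3=H(x-\tfrac12)$ and $b_4=H(x-\tfrac34)$. The state update is

$$x'=R\big(x+\tfrac12-\tfrac34b_3-\tfrac12b_4-e\big)+R\big(x+\tfrac14-b_4+e-1\big).$$

The first ramp carries the whole walking gait and the second the whole gallop. The network changes from one to the other when $y$ crosses $\tfrac12$.

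### 3.2. Example 2: Universal Turing Machines

A Turing machine with $n_q$ states and $n_s$ tape symbols has $m=n_qn_s$ and $n=n_s$. Its network therefore has $3n_s(n_q+1)-1$ units.

| Universal machine | Carmantini et al. (2017) | Present network |
|---|---|---|
| 7 states, 4 symbols (Minsky, 1962) | 259 | 95 |
| 6 states, 4 symbols (Neary and Woods, 2009) | 223 | 83 |

These are not size records. Chung and Siegelmann (2021) obtain 40 units for a universal machine, with a different activation function and encoding.

## 4. Discussion and Outlook

We have derived the real-time simulation theorem from identities (2), (4) and (5). They say that prefix replacement is affine, that steps and ramps span the piecewise affine functions of one variable, and that subtracting $1$ silences a number in $[0,1]$.

The simplification is easiest to see next to the original network. In our notation, Carmantini et al. (2017) use for each cell the unit

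$$R\Big(\Phi_x^{i,j}(x)+\tfrac h2\big(\mathbf 1_{I_i}(x)+\mathbf 1_{J_j}(y)-2\big)\Big)$$

and its partner for $y$. Here $h/2\ge0$ bounds all branches from above on the whole of $[0,1]$, and the indicators are differences of Heaviside units. The unit returns the branch on its cell and $0$ elsewhere, so a reader who wants exactly that layout can substitute it for (5). In (5), the conjunction of two tests has disappeared. So has the constant $h$, because no branch is used outside its own interval. The only added fact is the telescoping sum (4), which also covers the interval indicators for which the original uses lateral inhibition.

Data, control and operations remain separately located. The data sit in the MCL, the Heaviside units identify the cell, and the rule table is stored in the weights entering the LTL. Each cell is still served by its own pair $(t_x^j,t_y^i)$, although different pairs may now share a unit. The BSL also contains ramps, which depend only on the grid.

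The saving concerns units, and the number of connections is still of order $mn$. The argument relies on each branch acting on the coordinates separately, which is part of the definition of an NDA. Finally, the two networks agree on the MCL but differ in their hidden activity. Observables computed from all units, such as the synthetic brain potentials of Carmantini et al. (2017), may therefore differ between them. How much such observables depend on the choice of network is a natural question for further work.
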